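# Beyond weighted U-statistics: the best possible concentration on networks with a given matching number

Claude

*Autonomous unpublished manuscript*

**Abstract**

On a $k$-partite network with matching number $\nu$, a suitably weighted U-statistic misses the mean of a bounded kernel by $t$ with probability at most $2\exp(-c\nu t^2)$. We determine how far the exponent $\nu t^2$ can be raised. For fixed $k\ge2$, fixed degree $d$, small $t$ and $\nu\ge k^2d$, the best exponent that any estimator can guarantee, on the most favorable network with matching number $\nu$, has order $\min\{\nu^kt^2,\ \nu t^{2/(2k-1)}\}$. It is attained on an explicit network by an unbiased estimator built from convex programs. Nonlinearity is necessary: with real weights fixed in advance, the exponent is $O(\nu t^{2/k})$ on every network.

## 1. Introduction

In many datasets an observation describes several objects at once, such as a viewer and a film, and observations that share an object are dependent. Such data form a hypergraph. Often a small core of very active objects takes part in almost every observation. The dataset is then large although it contains few disjoint observations, and one would like to know how much it says about a quantity such as Kendall's $\tau$.

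In (Wang et al., 2015), the authors estimate the mean of a kernel by a U-statistic whose nonnegative weights solve a linear program. Their Theorem 4 bounds the probability of an error $t$ with an exponent of order $\nu t^2$, where $\nu$ is the matching number. It extends the degree-one bound of (Wang et al., 2014), which sharpens (Janson, 2004) for networked data. More recent inequalities cover U-statistics sampled along a graph (Ke, 2026) and exchangeable tensors (Cheng and Barber, 2026). These also concern sums with prescribed weights.

We allow all estimators and all $k$-partite networks with matching number $\nu$. For kernels bounded by one, small $t$ and $\nu\ge k^2d$, we obtain the following exponents, up to factors depending on $k$ and on the degree $d$.

| Estimators | Best guaranteed exponent |
|---|---|
| fixed nonnegative weights | $\nu t^2$, on every network |
| fixed real weights | at most $\nu t^{2/k}$, on every network |
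| arbitrary | at most $\min\{\nu^kt^2,\ \nu t^{2/(2k-1)}\}$ on every network, and attained on an explicit one |

For example, consider bipartite graphs and failure probability $e^{-\sqrt\nu}$, with $\nu$ large. The linear program gives an error of order $\nu^{-1/4}$, no fixed real weights do better than $\nu^{-1/2}$, and the optimum is $\nu^{-3/4}$.

The closest result we know is the debiasing protocol of (Gopalan et al., 2025), designed for a problem in communication complexity. In our language it treats $k=2$ and $d=1$, and it obtains error $O(1/m)$ with constant probability from $m$ rows and $m$ columns of a bounded matrix. The gain from $\nu$ to $\nu^2$ at constant confidence is therefore their observation. Their estimator is linear, so it cannot attain the optimal tail. Our contribution is that tail, for every $k\ge 2$ and $d\ge1$ and without logarithmic losses.

The construction borrows several ideas. Least squares control variates are classical, see (Portier and Segers, 2019). Removing dominant directions before sampling also improves the dependence on the confidence level in trace estimation (Meyer et al., 2021). Our proof that good column weights exist adapts the regularized operator argument used for kernel quadrature in (Bach, 2017). We handle all confidence levels at once by intersecting confidence sets, as in (Devroye et al., 2016). The main additional step is a convex program that reconciles estimates made in different directions of an array, so that the gain can be repeated $k-1$ times.

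Section 2 describes the model. Section 3 shows the limits of weighting. Sections 4 and 5 construct the estimator, Section 6 proves that it is optimal, and Section 7 concludes.

## 2. Preliminaries

Fix integers $k\ge2$ and $d\ge1$. The letters $c,C$ denote positive constants that depend only on $k$ and $d$ and may change between occurrences. We write $[N]=\{1,\dots,N\}$ and $t_0=2^{-2k-3}$.

A *network* is a finite $k$-partite hypergraph $G$ with parts $V^{(1)},\dots,V^{(k)}$ and edge set $E\subseteq\prod_lV^{(l)}$. Every vertex $v$ carries a random feature $\phi_v$. The features are independent, and identically distributed within each part. An edge $e$ gives the example $X_e=(\phi_{e^{(1)}},\dots,\phi_{e^{(k)}})$, whose law we call $P$.

Let $E^0$ be the set of ordered $d$-tuples of pairwise disjoint edges. We always assume that the matching number $\nu$ is at least $d$. The $k\nu$ vertices of a maximum matching form a *cover*, that is, every edge contains one of them.

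A *kernel* is a measurable function $f$ of $d$ examples with $|f|\le1$. We wish to estimate $\mu=\int f\,dP^d$ from the values
$$f(X_{e_1},\dots,X_{e_d}),\qquad(e_1,\dots,e_d)\in E^0. \tag{1}$$
The kernel is otherwise unknown. An *estimator* is a measurable, possibly randomized, function of these values. In the lower bounds it may also use the features and their distribution.

**Example 1** Each viewer gives two ratings, $S_1(X_e)$ and $S_2(X_e)$, to each film that he or she has seen. The functions $S_1,S_2$ are unknown. Let $f(x,x')$ be $1$ if the two ratings order $x$ and $x'$ in the same way, and $-1$ otherwise. In the absence of ties, $\mu$ is Kendall's $\tau$. This is the motivating example of (Wang et al., 2015). □

A *weighted U-statistic* $U(w)$ is a linear combination of the values (1), with deterministic real weights $w$ that sum to one. Theorem 4 of (Wang et al., 2015), stated there for $k=d=2$ with a remark on the general case, provides nonnegative weights with
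$$\Pr[|U(w)-\mu|\ge t]\le2\exp(-s't^2/8). \tag{2}$$
Here $s'$ is the largest total mass that can be put on $E^0$ with load at most one at each vertex. Equal masses on the tuples of a maximum matching give $s'\ge\nu/d$. Every tuple uses at least $d$ vertices of the cover above, so $s'\le k\nu/d$. Thus $s'$ and $\nu$ are interchangeable up to constants.

**Definition 1 (core network)** *For $n\le N$, the network $H(n,N)$ has $k$ parts, each a copy of $[N]$. The first $n$ vertices of each part form the core. The edges are all $k$-tuples that contain a core vertex.*

The matching number of $H(n,N)$ lies between $n$ and $kn$. We study three questions:

- How much can other weights improve the exponent in (2)?
- What can a nonlinear estimator achieve on $H(n,N)$?
- Can any estimator, on any network with a comparable matching number, do better?

## 3. Lower bounds for weighted U-statistics

Biasing the features on a cover moves the mean of every weighted U-statistic. This gives the first two rows of the table.

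**Theorem 2** *Let $G$ have matching number $\nu$, let $0<t\le t_0$, and let the features be uniform on $\{-1,1\}$. For every real weight function $w$ there is a symmetric kernel such that*
$$\Pr[|U(w)-\mu|\ge t]\ge c\exp(-C\nu t^{2/k}).$$
*If $w$ is nonnegative, the same holds with $t^2$ in place of $t^{2/k}$.*

**Proof** Fix a cover with $k\nu$ vertices and $0<\theta\le1/2$. Under an alternative law $Q$, let the features be independent signs with mean $\theta$ on the cover and mean $0$ elsewhere. The likelihood ratio has second moment $(1+\theta^2)^{k\nu}$, so by Cauchy–Schwarz every event $\mathcal A$ satisfies
$$\Pr[\mathcal A]\ge Q[\mathcal A]^2e^{-k\nu\theta^2}. \tag{3}$$

We use kernels $f(x_1,\dots,x_d)=\frac1d\sum_ig(x_i)$. For real weights take
$$g(x)=\prod_{l=1}^k\frac{x^{(l)}-\theta}{2},\qquad\theta=2(2t)^{1/k}.$$
Then $|\mu|=2t$, while $\mathbb E_QU(w)=0$ because every edge meets the cover. For nonnegative weights take $g(x)=\frac1k\sum_lx^{(l)}$ and $\theta=2kt$. Then $\mu=0$ and $\mathbb E_QU(w)\ge\theta/k=2t$.

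In both cases $\theta\le1/2$, and $W=U(w)-\mu$ is a polynomial of degree at most $k$ with $\mathbb E_QW^2\ge4t^2$. Under $Q$, each sign takes each value with probability at least $1/4$. Hypercontractivity (O'Donnell, 2014, Theorem 10.21) therefore gives $\mathbb E_QW^4\le36^k(\mathbb E_QW^2)^2$. By the Paley–Zygmund inequality, $Q[|W|\ge t]\ge\frac9{16}36^{-k}$. Now apply (3). ∎

## 4. Reweighting columns: a least squares method

To go further, the weights must depend on the data. In this section a few complete rows of a matrix are used to correct the weights of a sample of columns. We need two standard inequalities.

**Lemma 3** *Let $\xi,\xi_1,\dots,\xi_m$ be i.i.d. vectors in a $D$-dimensional Euclidean space, with $\|\xi\|\le B$. Put $\Sigma=\mathbb E\,\xi\otimes\xi$ and $\hat\Sigma=\frac1m\sum_i\xi_i\otimes\xi_i$, and let $p>0$.*

*(a) If $\Sigma\preceq\sigma^2I$, then with probability at least $1-e^{-p}$,*
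$$\Big\|\frac1m\sum_i\xi_i-\mathbb E\xi\Big\|\le2\sqrt{\frac{\mathbb E\|\xi\|^2}m}+\sigma\sqrt{\frac{2p}m}+\frac{3Bp}m.$$

*(b) Let $\gamma=16B^2p/m$. With probability at least $1-2De^{-p}$, both $\Sigma\preceq2\hat\Sigma+\gamma I$ and $\hat\Sigma\preceq2\Sigma+\gamma I$.*

**Proof** (a) Let $Z=\|\sum_i(\xi_i-\mathbb E\xi)\|$. By Talagrand's inequality in the form of (Bousquet, 2002), with probability at least $1-e^{-p}$,
$$Z\le\mathbb EZ+\sqrt{2p(m\sigma^2+4B\,\mathbb EZ)}+2Bp/3.$$
Use $\sqrt{8pB\,\mathbb EZ}\le\mathbb EZ+2Bp$ and $\mathbb EZ\le\sqrt{m\mathbb E\|\xi\|^2}$.

(b) The claim is trivial if $\gamma\ge B^2$. Otherwise the operators
$$(\Sigma+\gamma I)^{-1/2}(\xi_i\otimes\xi_i+\gamma I)(\Sigma+\gamma I)^{-1/2}$$
are positive semidefinite, have mean $I$, and have norm at most $L=2B^2/\gamma$. By the matrix Chernoff bound (Tropp, 2012, Theorem 1.1), their average lies between $I/2$ and $2I$ except with probability at most $2De^{-m/(8L)}=2De^{-p}$. Rearranging gives the claim. ∎

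From now on, $\mathbb R^N$ carries the normalized inner product $\langle h,h'\rangle=\frac1N\sum_xh(x)h'(x)$ and its norm $\|\cdot\|$. The usual Euclidean norm on coefficient vectors in $\mathbb R^m$ is written $|\cdot|$. A *line* of $[N]^j$ is obtained by fixing all coordinates but one, and we identify it with $[N]$.

**Definition 4** *Let $a,\lambda>0$. An array $g:[N]^j\to\mathbb R$ is $(a,\lambda)$-regular if $\|g\|_\infty\le a/\sqrt\lambda$ and the restriction of $g$ to every line has norm at most $a$.*

Let $g$ be an $N\times N$ matrix with row means $r(x)=\frac1N\sum_yg(x,y)$. Draw row indices $x_1,\dots,x_m$ and column indices $y_1,\dots,y_m$ independently and uniformly from $[N]$. Put
$$r_0(x)=\frac1m\sum_ig(x,y_i),\qquad(M\omega)(x)=\frac1{\sqrt m}\sum_i\omega_ig(x,y_i),\qquad\|h\|_m^2=\frac1m\sum_ih(x_i)^2.$$
Let $\hat\omega$ solve
$$\min_{\omega\in\mathbb R^m}\ \|r-r_0-M\omega\|_m\qquad\text{s.t.}\quad|\omega|\le30\sqrt\lambda, \tag{4}$$
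and set $r_1=r_0+M\hat\omega$. The whole vectors $r_0$ and $r_1$ are determined by the sampled rows and columns. Whenever one of our convex programs has several solutions, we take the one of least norm, which is a measurable choice.

**Lemma 5** *There is an absolute constant $C_0\ge7$ with the following property. Let $\sqrt m\le q\le m\le N$, let $\lambda=q/m$, and let the matrix $g$ be $(a,\lambda)$-regular. With probability at least $1-10Ne^{-q}$,*
$$\|r-r_0\|_\infty\le7a\sqrt\lambda\qquad\text{and}\qquad\|r-r_1\|\le C_0a\lambda.$$

**Proof** Write $u=r-r_0$. We apply Lemma 3 with $p=q$ throughout.

*Step 1: pointwise bounds.* Let $\psi(x)=m^{-1/2}(g(x,y_i))_{i\le m}$, so that $(M\omega)(x)=\omega\cdot\psi(x)$. Apply both parts of Lemma 3 in dimension one to each row, with $\sigma=a$ and $B=a/\sqrt\lambda$. Except with probability $3Ne^{-q}$,
$$\|u\|_\infty\le7a\sqrt\lambda,\qquad\max_x|\psi(x)|^2\le18a^2. \tag{5}$$

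*Step 2: a good correction exists.* Regard the columns $g_y=g(\cdot,y)$ as vectors of norm at most $a$. For uniform $y$, set
$$\Gamma=\mathbb E\,g_y\otimes g_y+\lambda a^2I,\qquad\hat\Gamma=\frac1m\sum_ig_{y_i}\otimes g_{y_i}+\lambda a^2I=MM^*+\lambda a^2I.$$
The vector $\Gamma^{-1/2}g_y$ satisfies the hypotheses of Lemma 3(a) with $B=\lambda^{-1/2}$ and $\sigma=1$. Since $\lambda^2m\ge1$, we obtain
$$\|\Gamma^{-1/2}u\|\le\frac2{\sqrt{\lambda m}}+\sqrt{2\lambda}+3\sqrt\lambda\le7\sqrt\lambda.$$
Lemma 3(b), applied to $g_y$, gives $\Gamma\preceq17\hat\Gamma$. These two bounds hold except with probability $(1+2N)e^{-q}$, and they imply $\langle u,\hat\Gamma^{-1}u\rangle\le17\cdot49\lambda\le900\lambda$.

Put $h=\hat\Gamma^{-1}u$, $\omega^*=M^*h$ and $z=u-M\omega^*=\lambda a^2h$. Then
$$|\omega^*|^2+\lambda a^2\|h\|^2=\langle h,\hat\Gamma h\rangle\le900\lambda.$$
Together with (5), this gives
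$$|\omega^*|\le30\sqrt\lambda,\qquad\|z\|\le30a\lambda,\qquad\|z\|_\infty\le157a\sqrt\lambda. \tag{6}$$

*Step 3: the sampled rows find a good correction.* Condition on column indices for which (5) and (6) hold. Apply Lemma 3(b) to the scalars $z(x_i)$ and to the vectors $\psi(x_i)$. Except with probability $(2+2m)e^{-q}$,
$$\|z\|_m^2\le2\|z\|^2+16\lambda\|z\|_\infty^2\le(630a\lambda)^2$$
and
$$\|M\omega\|^2\le2\|M\omega\|_m^2+288\lambda a^2|\omega|^2\quad\text{for all }\omega. \tag{7}$$

The vector $\omega^*$ is feasible in (4), so $\|u-M\hat\omega\|_m\le\|z\|_m$. Hence $\|M(\hat\omega-\omega^*)\|_m\le2\|z\|_m$. Also $|\hat\omega-\omega^*|\le60\sqrt\lambda$. By (7), $\|M(\hat\omega-\omega^*)\|$ is at most an absolute constant times $a\lambda$. The same is then true of the norm of $r-r_1=z-M(\hat\omega-\omega^*)$. The failure probabilities add up to at most $10Ne^{-q}$. ∎

## 5. Concentration inequalities: a convex programming method

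We can now state the main upper bound.

**Theorem 6** *Let $kd\le n\le N$. There is an estimator $T$ on $H(n,N)$ such that, for all feature distributions and all kernels of degree $d$ with $|f|\le1$,*

- *$\mathbb ET=\mu$ and $\operatorname{var}(T)\le C/\min\{N,n^k\}$, and*
- *for every $t>0$,*
$$\Pr[|T-\mu|\ge t]\le3\exp\big(-c\min\{Nt^2,\ n^kt^2,\ nt^{2/(2k-1)}\}\big).$$

The estimator does not depend on $t$. We first construct it for $d=1$ on the network $H(km,N)$, where $km\le N\le(km)^k$.

For each part $l\in[k]$ and each *stage* $j\in[k]$, draw a batch $J_{l,j}$ of $m$ uniform elements of $[N]$. All draws are independent of each other and of the features. Let $W_l$ be the set of elements drawn for part $l$. Since $|W_l|\le km$, we can choose a bijection $\pi_l:[N]\to V^{(l)}$, depending only on the batches, that maps $W_l$ into the core. Define
$$A(v_1,\dots,v_k)=f\big(\phi_{\pi_1(v_1)},\dots,\phi_{\pi_k(v_k)}\big).$$
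Given the batches, the relabeled features have the same law as the original ones. Hence $A$ is independent of the batches.

Call an array on $[N]^j$ *visible* if the data and the batches determine its entries at all $v$ such that $v_l\in W_l$ for some $l\le j$. Call it *known* if they determine all its entries. The array $A$ is visible. So is the vector $R\in[-1,1]^N$, where $R(v_1)$ is the average of $A(v_1,\dots,v_k)$ over $v_2,\dots,v_k$.

**Lemma 7** *Let $q$ be an integer with $\sqrt m\le q\le m$, and let $\lambda=q/m$. There is a known vector $R_q$, which is a function of $A$ and the batches of stages $2,\dots,k$, such that $R-R_q$ is $((2C_0\lambda)^{k-1},\lambda)$-regular with probability at least $1-Ce^{-q/2}$.*

**Proof** Put $a_j=(2C_0\lambda)^{k-j}$. For $j=k,\dots,1$ we construct a visible array $g_j$ on $[N]^j$, which is a function of $A$ and the batches of stages greater than $j$. We begin with $g_k=A$, which is $(a_k,\lambda)$-regular.

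Suppose that $g_j$ is defined and $j\ge2$. Let $r$ be its average over the last coordinate, and let $r_0$ be the corresponding average over the batch $J_{j,j}$. Then $r$ is visible and $r_0$ is known.

Let $L$ be a line of $[N]^{j-1}$ along coordinate $l$. Apply (4) to the restriction of $g_j$ to $L\times[N]$, with row indices $J_{l,j}$ and column indices $J_{j,j}$. Call the resulting estimate $r_L$. Since $g_j$ is visible, $r_L$ is known on all of $L$.

Every point lies on $j-1$ lines and so receives $j-1$ estimates. We reconcile them by a convex feasibility program:
$$\begin{aligned}
\text{find}\quad&\hat r_j:[N]^{j-1}\to\mathbb R\\
\text{s.t.}\quad&\|\hat r_j-r_0\|_\infty\le7a_j\sqrt\lambda,\\
&\|\hat r_j|_L-r_L\|\le C_0a_j\lambda\quad\text{for every line }L.
\end{aligned} \tag{8}$$
If (8) is infeasible, set $\hat r_j=0$. In either case $\hat r_j$ is known, so $g_{j-1}=r-\hat r_j$ is visible.

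Condition on $A$ and the batches of stages greater than $j$, and suppose that $g_j$ is $(a_j,\lambda)$-regular. There are at most $kN^{k-2}$ lines. By Lemma 5 and a union bound, $r$ itself is feasible in (8), except with probability $10kN^{k-1}e^{-q}$. When it is feasible, the triangle inequality gives
$$\|g_{j-1}|_L\|\le2C_0a_j\lambda=a_{j-1}\quad\text{for all }L,\qquad\|g_{j-1}\|_\infty\le14a_j\sqrt\lambda\le a_{j-1}/\sqrt\lambda.$$
Thus $g_{j-1}$ is $(a_{j-1},\lambda)$-regular.

By induction, $g_1$ is $(a_1,\lambda)$-regular except with probability $10k^2N^{k-1}e^{-q}$. This is at most $Ce^{-q/2}$, because $N\le(kq^2)^k$.

Finally, average each $\hat r_j$ over all coordinates but the first, and let $R_q$ be the sum of these vectors over $j=2,\dots,k$. The average of $g_j$ over its last coordinate equals $g_{j-1}+\hat r_j$, so telescoping gives $R=g_1+R_q$. ∎

We next combine the vectors $R_q$ into one control variate. Put
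$$\delta(p)=\sqrt{p/N}+(p/m)^{k-1/2}.$$

**Lemma 8** *Let $d=1$ and $km\le N\le(km)^k$. There is an estimator $\Psi$ on $H(km,N)$ such that, for all feature distributions and all kernels, $|\Psi|\le3$, $\mathbb E\Psi=\mu$, and $\|\Psi-\mu\|_{L^p}\le C\delta(p)$ for every $p\ge1$.*

**Proof** For integers $q\in[\sqrt m,m]$, let $\mathcal K_q$ be the compact convex set of those $h\in[-1,1]^N$ for which $h-R_q$ is $((2C_0q/m)^{k-1},q/m)$-regular. Put $\mathcal K_{m+1}=[-1,1]^N$. Let $\hat q$ be the least integer in $[\sqrt m,m+1]$ for which $\bigcap_{q\ge\hat q}\mathcal K_q$ is nonempty, and let $h$ be the point of least norm in this intersection. Define
$$\Psi=\frac1N\sum_{v\in[N]}h(v)+\frac1m\sum_{v\in J_{1,1}}\big(R(v)-h(v)\big),$$
where the second sum counts repetitions.

This is an estimator because $h$ is known and $R$ is visible, and clearly $|\Psi|\le3$. The batch $J_{1,1}$ is independent of $(A,h)$. Therefore $\mathbb E[\Psi\mid A,h]=\bar A$, the average of all entries of $A$, and $\mathbb E\Psi=\mu$.

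Let $1\le p\le m$. Put $q=\lceil\max\{p,\sqrt m\}\rceil$, $\lambda=q/m$ and $a=(2C_0\lambda)^{k-1}$. By Lemma 7, except with probability $Ce^{-p/2}$, we have $R\in\mathcal K_{q'}$ for all $q'\ge q$. On this event $\hat q\le q$, so both $h$ and $R$ lie in $\mathcal K_q$, and $R-h$ is $(2a,\lambda)$-regular.

Apply Lemma 3(a) conditionally on $(A,h)$. Except with a further probability $e^{-p}$,
$$|\Psi-\bar A|\le\frac{4a}{\sqrt m}+2a\sqrt{\frac{2p}m}+\frac{6ap}{m\sqrt\lambda}\le13a\sqrt{\frac pm}\le C\sqrt{\frac pm}\Big(\frac pm+\frac1{\sqrt m}\Big)^{k-1}.$$
The right side is at most $C\delta(p)$, since $N\le(km)^k$.

Changing one of the $kN$ features changes $\bar A$ by at most $2/N$. The bounded differences inequality (McDiarmid, 1989) gives $|\bar A-\mu|\le\sqrt{2kp/N}$ except with probability $2e^{-p}$. Hence there is $C_1\ge4$, depending only on $k$, such that
$$\Pr[|\Psi-\mu|>C_1\delta(p)]\le C_1e^{-p/2}. \tag{9}$$
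This also holds for $p>m$, because then $\delta(p)\ge1$, while $|\Psi-\mu|\le4$.

For integers $i\ge1$ we have $\delta(ip)\le i^k\delta(p)$, and so
$$|\Psi-\mu|\le C_1\delta(p)\Big(1+\sum_{i\ge1}(i+1)^k\,\mathbf 1\{|\Psi-\mu|>C_1\delta(ip)\}\Big).$$
By (9), the $i$-th indicator has $L^p$ norm at most $C_1e^{-i/2}$. Minkowski's inequality completes the proof. ∎

The moment bound lets us treat the arguments of a kernel one at a time.

**Proof of Theorem 6** Put $m=\lfloor n/(kd)\rfloor$ and $N'=\min\{\lfloor N/d\rfloor,(km)^k\}$. Then $km\le N'\le(km)^k$, $m\ge cn$ and $N'\ge c\min\{N,n^k\}$. In each part, choose $d$ disjoint blocks of $N'$ vertices, each with $km$ designated core vertices. This gives vertex-disjoint copies $H_1,\dots,H_d$ of $H(km,N')$. Let $\Psi_i(g)$ be the estimator of Lemma 8 on $H_i$ for a degree-one kernel $g$, with independent batches for different $i$.

Set $f_d=f$ and, for $i=d,\dots,1$,
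$$f_{i-1}(x_1,\dots,x_{i-1})=3^{d-i}\,\Psi_i\big(3^{i-d}f_i(x_1,\dots,x_{i-1},\cdot)\big).$$
Then $|f_i|\le3^{d-i}$, and the random function $f_i$ depends only on the features and batches of $H_{i+1},\dots,H_d$. Let $T=f_0$. To compute it we need $f(X_{e_1},\dots,X_{e_d})$ only for $e_i\in H_i$, and these tuples belong to $E^0$.

Write $\mu_i=\int f_i\,dP^i$, so that $\mu_d=\mu$ and $\mu_0=T$. We have
$$\mu_{i-1}-\mu_i=\int\Big(f_{i-1}(x)-\int f_i(x,x')\,dP(x')\Big)\,dP^{i-1}(x).$$
Condition on the features and batches of $H_{i+1},\dots,H_d$, and apply Lemma 8 to the integrand for each fixed $x$. By Fubini's theorem, Minkowski's integral inequality and summation over $i$, we get $\mathbb ET=\mu$ and
$$\|T-\mu\|_{L^p}\le C\Big(\sqrt{\frac p{\min\{N,n^k\}}}+\Big(\frac pn\Big)^{k-1/2}\Big)\qquad(p\ge1). \tag{10}$$

The case $p=2$ gives the variance bound. For the tail, take $p=c\min\{Nt^2,n^kt^2,nt^{2/(2k-1)}\}$, with $c$ so small that the right side of (10) is at most $t/e$. If $p\ge1$, Markov's inequality bounds the probability by $e^{-p}$. If $p<1$, then $3e^{-p}>1$ and there is nothing to prove. ∎

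For fixed $k$ and $d$, the construction uses polynomially many convex quadratically constrained programs, each of size polynomial in $|E|$. Randomization is not needed for the statistical guarantee: averaging $T$ over the batches preserves unbiasedness and (10).

## 6. Lower bounds for arbitrary estimators

We now show that none of the three terms in Theorem 6 can be improved.

**Theorem 9** *Let $G$ be any $k$-partite network with matching number $\nu\ge d$, let $N$ be the size of its smallest part, and let $0<t\le t_0$. Let the features be uniform on $[0,1)$. For every estimator $T$, even one that sees the features, there is a symmetric kernel with $|f|\le1$ such that*
$$\Pr[|T-\mu|\ge t]\ge\tfrac15\exp\big(-C\min\{Nt^2,\ \nu^kt^2,\ \nu t^{2/(2k-1)}\}\big).$$
*For $d=2$, the bound also holds for Kendall's $\tau$ with suitable tie-free ratings, even if $T$ sees both ratings on every edge.*

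The last term comes from a kernel that varies only where $k-1$ of the features are of a rare type. With probability $e^{-O(\nu\alpha)}$, a type of frequency $\alpha$ is absent from the cover. A shift of size $\sqrt\alpha$ can then be hidden in the remaining part at a comparable cost, and it moves the mean by order $\alpha^{k-1/2}$. The next lemma makes this precise and also yields the other two terms.

Divide $[0,1)$ into $K$ equal cells. A *$K$-labeling* is a function $b:[0,1)^k\to\{0,1\}$ that is constant on products of cells. We identify it with a function on $[K]^k$ and write $\beta=\int b$.

**Lemma 10** *Let $G$ have a cover with $n_l$ vertices in $V^{(l)}$. Let $j\in[k]$ and $\alpha,\theta\in(0,1/2]$. For all sufficiently large $K$, and every randomized function $\hat\beta$ of the uniform features and the labels $(b(X_e))_{e\in E}$, there is a $K$-labeling such that*
$$\Pr\big[|\hat\beta-\beta|\ge2^{-j-3}\alpha^{k-j}\theta\big]\ge\frac15\exp\Big(-2\alpha\sum_{l>j}n_l-4\theta^2\prod_{l\le j}(1+n_l)\Big).$$

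**Proof** For every nonempty $S\subseteq[j]$ and every $\kappa_S\in[K]^S$, let $Z_S(\kappa_S)$ have density $\cos^2(\pi z/2)$ on $[-1,1]$. For $\kappa\in[K]^k$, let $Y(\kappa)$ be uniform on $(0,1)$. All these variables are independent of each other and of the features. For $\eta\in\{0,\theta\}$ define
$$g_\eta(\kappa)=\mathbf 1\{\kappa_l\le\alpha K\text{ for all }l>j\}\Big(\frac12+2^{-j-1}\Big(\eta+\sum_SZ_S(\kappa_S)\Big)\Big)\in[0,1].$$
Under hypothesis $\eta$, use the random labeling $b(\kappa)=\mathbf 1\{Y(\kappa)<g_\eta(\kappa)\}$. By Chebyshev's inequality, as $K\to\infty$ its mean $\beta$ tends in probability to
$$\beta_\eta=\alpha^{k-j}\big(\tfrac12+2^{-j-1}\eta\big).$$
Put $\Delta=\beta_\theta-\beta_0=2^{-j-1}\alpha^{k-j}\theta$.

Let $\mathcal A$ be the event that distinct vertices of each part have features in distinct cells, and that no cover vertex in a part $l>j$ has cell index at most $\alpha K$. As $K\to\infty$,
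$$\Pr[\mathcal A]\to(1-\alpha)^{\sum_{l>j}n_l}\ge\exp\Big(-2\alpha\sum_{l>j}n_l\Big).$$

Fix features in $\mathcal A$. An edge $e$ on which the indicator in $g_\eta$ is nonzero must meet the cover in one of the first $j$ parts. For such an edge, inclusion–exclusion gives
$$\sum_{\emptyset\ne S\subseteq[j]}(-1)^{|S|+1}\,\mathbf 1\{e^{(l)}\text{ is in the cover for all }l\in S\}=1.$$
Hence raising $\eta$ from $0$ to $\theta$ has the same effect on the observed labels as adding $(-1)^{|S|+1}\theta$ to each $Z_S(\kappa_S)$ whose index consists of the cells of a tuple of cover vertices. There are at most $\Pi=\prod_{l\le j}(1+n_l)$ such variables.

The square root of the density of $Z_S(\kappa_S)$ is absolutely continuous on $\mathbb R$, and its derivative has squared $L^2$ norm $\pi^2/4$. The Hellinger affinity between this density and its shift by $\pm\theta$ is thus at least $1-\pi^2\theta^2/8\ge e^{-2\theta^2}$. Affinity is multiplicative over independent variables and does not decrease under a common map. So the two conditional laws of the observed labels have affinity $\rho\ge e^{-2\theta^2\Pi}$.

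By Le Cam's inequality, the two error probabilities of any test sum to at least $\rho^2/2$ (Tsybakov, 2009, Chapter 2). Apply this to the test that compares $\hat\beta$ with $(\beta_0+\beta_\theta)/2$, and integrate over $\mathcal A$. Under one of the two hypotheses,
$$\Pr[|\hat\beta-\beta_\eta|\ge\Delta/2]\ge\tfrac14\Pr[\mathcal A]\,e^{-4\theta^2\Pi}.$$
The probability that $|\beta-\beta_\eta|>\Delta/4$ tends to zero and does not depend on $\hat\beta$. For large $K$, the claimed bound therefore holds on average over the random labeling, and hence for some fixed labeling. ∎

**Proof of Theorem 9** We apply Lemma 10 in three ways. In each, $\alpha,\theta\le1/2$ and $2^{-j-3}\alpha^{k-j}\theta=t$.

1. Use the vertices of a maximum matching as the cover, with $j=k$, $\alpha=1/2$ and $\theta=2^{k+3}t$. The exponent is $4\theta^2(1+\nu)^k\le C\nu^kt^2$.
2. Use the same cover, with $j=1$, $\theta=(16t)^{1/(2k-1)}$ and $\alpha=\theta^2$. The exponent is at most $C\nu\theta^2\le C\nu t^{2/(2k-1)}$.
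3. Number the parts so that $|V^{(1)}|=N$ and use $V^{(1)}$ as the cover, with $j=1$, $\alpha=1/2$ and $\theta=2^{k+3}t$. The exponent is $4\theta^2(1+N)\le CNt^2$.

The best of the three proves the stated bound for the estimation of $\beta$. The symmetric kernel $f(x_1,\dots,x_d)=1-\frac2d\sum_ib(x_i)$ has mean $\mu=1-2\beta$, and the labels determine its values (1). Taking $\hat\beta=(1-T)/2$ proves the first assertion.

For Kendall's $\tau$, let $\zeta(x)$ be the fractional part of $Kx^{(1)}$. Under $P$ it is uniform and independent of $b$. Put $S_2=\zeta$, and put $S_1=\zeta/2$ where $b=0$ and $S_1=1-\zeta/2$ where $b=1$. These ratings are determined by the features and the labels, and their distributions have no atoms. Two independent examples are almost surely concordant if both labels are $0$ and discordant if both are $1$. If the labels differ, the two outcomes are equally likely. Thus $\tau=(1-\beta)^2-\beta^2=1-2\beta$, and the same reduction applies. ∎

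Combining the two bounds answers our last question.

**Corollary 11** *Let $\nu\ge k^2d$ and $0<t\le t_0$, and put $\Phi=\min\{\nu^kt^2,\nu t^{2/(2k-1)}\}$. Then*
$$\tfrac15e^{-C\Phi}\le\inf_G\ \inf_T\ \sup_{P,f}\ \Pr[|T-\mu|\ge t]\le3e^{-c\Phi},$$
*where $G$ ranges over $k$-partite networks with matching number $\nu$, and the supremum is over feature distributions and kernels of degree $d$ with $|f|\le1$. One network and one unbiased estimator attain the upper bound for all $t$.*

**Proof** The lower bound follows from Theorem 9. For the upper bound, apply Theorem 6 to $H(n,n^k)$ with $n=\lfloor\nu/k\rfloor$. Add isolated edges, which the estimator ignores, until the matching number equals $\nu$. ∎

## 7. Conclusion

For bounded kernels and small deviations, the exponent $\nu t^2$ of (Wang et al., 2015) has the optimal order among fixed nonnegative weights on every network. With arbitrary estimators and a favorable network, it can be raised to $\min\{\nu^kt^2,\nu t^{2/(2k-1)}\}$ and no further. Fixed real weights cannot attain this whole tail. Theorems 6 and 9 also determine the order of the optimal exponent on every core network $H(n,N)$ with $n\ge kd$.

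The gain depends on the network. It is available whenever the network contains a suitable core network, whereas on a set of disjoint edges Theorem 9 shows that the exponent in (2) already has the right order. We have not determined the optimal exponent of every individual network, nor the best dependence of the constants on $k$ and $d$.
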